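# LIMITS OF LINK-FREE FUNCTIONAL DIMENSION REDUCTION WITHOUT THE LINEARITY CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Functional Sliced Inverse Regression estimates the effective dimension reduction (EDR) space without any regularity of the link, but it requires a linearity condition on the regressor. We ask whether another method could dispense with this condition. Let the regressor have the mean and covariance of a known nondegenerate Gaussian measure on an infinite dimensional Hilbert space, and a density $\rho$ with respect to it. Fix any $\delta\in(0,1)$ and allow all Borel links. If we only assume $0<\rho\le 1+\delta$, no estimator of the EDR space is consistent in the Hilbert norm for all models, even with one index and additive Gaussian noise. We characterize the sets of candidate spaces on which a consistent estimator exists. If $|\rho-1|\le\delta$, consistency is possible again, but only at a logarithmic rate. For an EDR space in the range of the $\mu$-th power of the covariance operator, the error can be made $o((\log n)^{-\mu/(2\mu+1)})$ in every such model, and no sequence of smaller order is a valid rate in all of them.

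## 1. INTRODUCTION

A real response $Y$ often depends on a curve $X$ through a few linear indices. If $X$ takes its values in a Hilbert space $H$ with inner product $(.,.)$, this is written

$$Y=f((\beta_1,X),\dots,(\beta_K,X),\varepsilon),\tag{1.1}$$

where $\varepsilon$ is independent of $X$ and $f$ is unknown. The parameter of interest is the EDR space, spanned by the $\beta_k$'s. Ferré and Yao (2003) extended to this setting the Sliced Inverse Regression (SIR) of Li (1991), and studied its consistency in the norm of $H$. The inverse regression must reveal all $K$ directions, but no regularity of $f$ is needed. The essential assumption is the *linearity condition*: the regression of every $(b,X)$ on the indices is linear. It holds for Gaussian and elliptical curves.

Later work has mostly concerned rates under this condition. Forzani and Cook (2007) showed that a parametric rate calls for a strong extra assumption. Lian (2015) and Wang and Lian (2020) obtained the rates of the functional linear model. Chen, Tian, Huang, Lin and Liu (2023) proved that a suitably truncated functional SIR attains the minimax rate, which is a power of $n$ on their classes.

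In the multivariate case, the linearity condition is a requirement of SIR rather than of the problem. Duan and Li (1991) bounded the bias caused by its failure, and the methods of Xia et al. (2002), Fukumizu et al. (2009) and Ma and Zhu (2012) do without it. For curves, Chen, Hall and Müller (2011) also avoid it, but they assume a smooth link. Can one remove the linearity condition for curves and still leave the link free?

In Section 2 we show that one cannot, even if $X$ has the mean and covariance of a Brownian motion and a positive density at most $1+\delta$ with respect to its law. The EDR space is then identifiable and the *indices* can be estimated. Yet every estimator of the *functions* is inconsistent for some fixed distribution. In Section 3 we also bound the density from below. Consistent estimation becomes possible, and we find its best rate for every covariance operator. This rate is logarithmic for all $\delta>0$. Section 4 treats the Brownian case, and the proofs are in the Appendix.

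Several ideas are borrowed. Randomizing nuisance functions on small cells goes back to Ritov and Bickel (1990) and Robins and Ritov (1997). Related hardness results for conditional independence are due to Shah and Peters (2020), Boeken et al. (2026), who use Baire's theorem, and Sutherland (2026). They do not imply ours, since here any finite list of candidate spaces can be told apart. That an ill-posed problem cannot be regularized when the error level is unknown is the "veto" of Bakushinskii (1984). The estimator of Section 3 is in the spirit of identification at infinity (Chamberlain, 1986). To our knowledge, neither the impossibility of estimating a functional EDR space nor the logarithmic rate has been established before.

## 2. DIMENSION REDUCTION WITHOUT THE LINEARITY CONDITION

Let $H$ be separable and infinite dimensional. Let $\gamma$ be a known centered Gaussian measure on $H$ with injective covariance operator $\Gamma$. The eigenvalues of $\Gamma$ are $\alpha_1\ge\alpha_2\ge\dots>0$, with orthonormal eigenvectors $V_j$. We denote by $\Pi_k$ the projector onto $H_k=\mathrm{span}(V_1,\dots,V_k)$, and we put $(b,c)_\Gamma=(\Gamma b,c)$.

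A *frame* is a linearly independent family $B=(b_1,\dots,b_K)$ in $H$. We write $Bx=((b_1,x),\dots,(b_K,x))$. The standard Gaussian law on $\mathbb R^K$ is $\gamma_K$. For two $K$-dimensional subspaces of $H$, let

$$d(E,E')=\max_{b\in E,\ \|b\|=1}\ \min_{b'\in E'}\|b-b'\|.$$

This distance is the sine of their largest principal angle. We define $d_\Gamma$ in the same way from $\|.\|_\Gamma$. When $\mathrm{var}(X)=\Gamma$, we have $\|b-b'\|_\Gamma^2=\mathrm{var}((b-b',X))$. Thus $d_\Gamma$ measures the error on the indices, and $d$ the error on the functions. Convergence for $d$ implies convergence for $d_\Gamma$.

The dimension $K\ge1$ is known. We always assume that (1.1) cannot be written with a proper subspace of $E=\mathrm{span}(\beta_1,\dots,\beta_K)$. An estimator $\hat E_n$ is a measurable function of $n$ independent copies of $(X,Y)$, with values in the $K$-dimensional subspaces. It is *consistent* under a given law if $d(\hat E_n,E)\to0$ in probability.

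Fix $\delta\in(0,1)$ and consider the assumptions:

(A-1) the law of $X$ has a density $\rho$ with respect to $\gamma$, and $\rho>0$ $\gamma$-almost everywhere;

(A-2) $\mathbb E(X)=0$, $\mathrm{var}(X)=\Gamma$ and $\rho\le1+\delta$.

Such a sample arises when Gaussian curves are drawn and a curve $x$ is recorded with probability $\rho(x)/(1+\delta)$. A proportion smaller than $\delta$ of the curves is lost.

We begin with a preliminary fact.

**Proposition 2.1.** *Under (A-1), $E$ is determined by the law of $(X,Y)$. There is an estimator such that $d_\Gamma(\hat E_n,E)\to0$ almost surely in every model (1.1) satisfying (A-1).*

Our lower bounds hold within each of two familiar cases of (1.1):

$$Y=F(BX)+\varepsilon,\qquad \varepsilon\sim N(0,1),\tag{2.1}$$

$$Y\in\{0,1\},\qquad P(Y=1\mid X)=F(BX).\tag{2.2}$$

The *link* $F$ is a Borel function on $\mathbb R^K$, with values in $\mathbb R$ or in $[0,1]$ respectively. We call it *minimal* if it is not almost everywhere equal to a function of fewer than $K$ linear forms. The law of $(X,Y)$ is denoted by $P(B,\rho,F)$.

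Let $\Theta$ be the set of pairs $(\rho,F)$ such that $\rho$ satisfies (A-1) and (A-2) and $F$ is minimal. We give it the distance

$$\|\rho-\rho'\|_1+|F-F'|_0,\qquad |F-F'|_0=\int\min(1,|F-F'|)\,d\gamma_K,$$

where $\|.\|_1$ is the norm of $L^1(\gamma)$.

**Theorem 2.2.** *Consider either (2.1) or (2.2). Let $B,B_1,B_2,\dots$ be frames spanning $E,E_1,E_2,\dots$, such that $B_j\to B$ for $\|.\|_\Gamma$ while $d(E_j,E)\to c>0$. Let $\mathcal U$ be a nonempty open subset of $\Theta$. Suppose that $\hat E_n$ is consistent under $P(B_j,\rho,F)$ for all $j$ and all $(\rho,F)\in\mathcal U$.*

*Then, for all $(\rho,F)$ in a residual and dense subset of $\mathcal U$, the law $P=P(B,\rho,F)$ satisfies*

$$\limsup_{n\to\infty}P^n\big(d(\hat E_n,E)>c'\big)=1\quad\text{for every }c'<c.$$

Every frame $B$ admits such a sequence with $c=1$, the largest possible value. It suffices to replace $b_1$ by $b_1+\alpha_j^{-1/4}V_j$ for large $j$.

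**Corollary 2.3.** *Consider the models (1.1) satisfying (A-1) and (A-2).*

*(i) Let $\mathcal B$ be a set of $K$-dimensional subspaces. There is an estimator consistent in all these models with $E\in\mathcal B$ if and only if $d$ and $d_\Gamma$ define the same topology on $\mathcal B$.*

*(ii) No estimator is consistent in all these models.*

*(iii) There are no estimator and no sequence $r_n\to0$ such that $d_\Gamma(\hat E_n,E)=O_p(r_n)$ in each of them.*

The proofs are given in Appendices 5.1 and 5.2.

**Remark 1** Assumptions (H-1) to (H-4) of Ferré and Yao involve only $\Gamma$, the truncation level and the finiteness of $\mathbb E\|X\|^4$. If they hold for $\gamma$, they hold under (A-1) and (A-2). Moreover, Theorem 2.2 is local. For $K=1$, the set $\mathcal U$ can be any neighborhood of the Gaussian linear model $\rho=1$, $F(u)=u$. The failure therefore does not come from the symmetric links that SIR cannot detect.

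**Remark 2** Part (i) says that estimation is possible only where the prior information already makes the problem well posed. In linear inverse problems, independent replications lift Bakushinskii's veto, because they reveal the size of the error (Harrach, Jahn and Potthast, 2020). Here the veto persists although the observations are independent and identically distributed.

## 3. ESTIMATION OF THE EDR SPACE

The densities built for Theorem 2.2 take very small values on rare events. We now exclude this by the assumption

(A-3) $\rho\ge1-\delta$.

The estimator relies on the following idea. If the indices are correct, the fitted regression remains valid among the curves for which another score $(\theta,X)$ is extreme. A sample contains scores of order $\sqrt{\log n}$. On these curves, an error of order $1/\sqrt{\log n}$ on the indices becomes a shift of order one.

Let $(q_l)_{l\ge1}$ enumerate the rationals. Put $\varphi(y)=(2^{-l/2}1_{y\le q_l})_{l\ge1}$, an element of the unit ball $\mathbb B$ of $\ell^2$. Let $G_1,G_2,\dots$ be Lipschitz maps from $\mathbb R^K$ to $\mathbb B$, dense for the $L^2(\gamma_K)$ norm among all Borel maps into $\mathbb B$. For $\mu\ge0$, set

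$$\tau_n=(\log n)^{-1/(2\mu+1)},\qquad k_n=\#\{j:\alpha_j\ge\tau_n\},\qquad R_n=\tfrac12\sqrt{\log n}.$$

We take $n$ large enough that $k_n>K$. By a *net* we mean a maximal $1/n$-separated subset for $\|.\|_\Gamma$. Let $\mathcal N_n$ be a net of the $\Gamma$-orthonormal frames of $H_{k_n}$. For $B\in\mathcal N_n$, let $\mathcal N_n(B)$ be a net of the $\Gamma$-unit vectors of $H_{k_n}$ that are $\Gamma$-orthogonal to $B$. With $p(r)=P(N(0,1)\ge r)$, define

$$L_n(B,G)=\frac1n\sum_{i=1}^n|\varphi(Y_i)-G(BX_i)|^2,$$

$$\Delta_n(B,G)=\max_{\theta,r,G'}\Big|\frac1{np(r)}\sum_{i=1}^n\big\langle\varphi(Y_i)-G(BX_i),\,(G'-G)(BX_i)\big\rangle1_{(\theta,X_i)\ge r}\Big|.$$

The maximum is over $\theta\in\mathcal N_n(B)$, the integers $r\in[0,R_n]$, and $G'\in\{G_1,\dots,G_n\}$. Let $(\hat B_n,\hat G_n)$ minimize $L_n+\Delta_n$ over $\mathcal N_n\times\{G_1,\dots,G_n\}$, and let $\hat E_n$ be the span of $\hat B_n$.

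**Theorem 3.1.** *In model (1.1), suppose that $X$ has a density $\rho$ with respect to $\gamma$ such that $C^{-1}\le\rho\le C$, for some unknown $C$. If $E\subset\Gamma^\mu(H)$, the above estimator satisfies, almost surely,*

$$d(\hat E_n,E)=o\big((\log n)^{-\mu/(2\mu+1)}\big),\qquad d_\Gamma(\hat E_n,E)=o\big((\log n)^{-1/2}\big).$$

*In particular, with $\mu=0$, it is consistent for every $E$ and every $f$.*

These rates cannot be improved, however small $\delta$ is.

**Theorem 3.2.** *Let $\mu\ge0$, let $\epsilon_n>0$ tend to $0$, and let $\hat E_n$ be any estimator. There is a law $P$ of the form (2.1), satisfying (A-1) to (A-3) and $E\subset\Gamma^\mu(H)$, such that*

$$\limsup_{n\to\infty}P^n\Big(d(\hat E_n,E)>\epsilon_n(\log n)^{-\mu/(2\mu+1)}\ \text{ and }\ d_\Gamma(\hat E_n,E)>\epsilon_n(\log n)^{-1/2}\Big)=1.$$

*There is also such a law of the form (2.2), with a uniformly continuous link.*

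The proofs are given in Appendices 5.3 and 5.4.

**Remark 3** The law $P$ does not depend on $n$, and no gap or decay condition is imposed on the $\alpha_j$'s. Under (A-2), the principal component scores have kurtosis at most $3(1+\delta)$, so they meet the moment assumption of Chen et al. (2023). The loss of the polynomial rate is thus not caused by heavy tails.

**Remark 4** The estimator of Theorem 3.1 uses $\Gamma$ and $\mu$ and requires an exhaustive search. Its role is to show that Theorem 3.2 is sharp. The links in our lower bounds are Borel or uniformly continuous, and we claim no lower bound for classes of links with prescribed smoothness.

## 4. THE BROWNIAN EXAMPLE

Let $H=L^2([0,1])$ and let $\gamma$ be the law of Brownian motion, the design simulated by Ferré and Yao. Then

$$V_j(t)=\sqrt2\sin((2j-1)\pi t/2),\qquad \alpha_j=\frac4{\pi^2(2j-1)^2}.$$

Take $K=1$, and suppose that the direction is known to belong to the list

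$$V_2,\qquad V_2+\sqrt j\,V_j\quad(j\ge3).$$

The first element is, up to scale, their first simulated direction. The indices of the others converge to $(V_2,X)$, since $j\alpha_j\to0$. But the cosine of their angle with $V_2$ is $(1+j)^{-1/2}$.

Consider an estimator that is consistent under (A-1) and (A-2) for each direction with $j\ge3$. By Theorem 2.2, it fails for a generic model with direction $V_2$. Along a subsequence of sample sizes, it becomes orthogonal to $V_2$ in probability. By Corollary 2.3, every finite part of the list does admit a consistent estimator.

Now add (A-3) and take $\mu=1/2$. The space $\Gamma^{1/2}(H)$ consists of the absolutely continuous functions with $\beta(0)=0$ and $\beta'\in L^2$. It contains the directions of their second example. In the sense of Theorems 3.1 and 3.2, the best rate on this space is $(\log n)^{-1/4}$ for the functions and $(\log n)^{-1/2}$ for the indices.

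## 5. APPENDIX

### 5.1. Proof of Proposition 2.1.

Let $L\subset H$ be finite dimensional, with $\Gamma$-orthogonal projector $\Pi_L^\Gamma$. A map on $H$ is a *function of $L$* if it is $\gamma$-almost everywhere equal to a Borel function of the variables $(b,x)$, $b\in L$.

**Lemma 5.1.** *Let $g,g_1,g_2,\dots$ be bounded maps from $H$ to $\ell^2$, with $g_i\to g$ in $L^2(\gamma)$. Suppose that $g_i$ is a function of $L_i$, and that $g$ is a function of $E$ and of no proper subspace of $E$. Then $\|b-\Pi^\Gamma_{L_i}b\|_\Gamma\to0$ for every $b\in E$.*

*Proof.* For $\xi\in H$, put $e_\xi(x)=\exp((\xi,x)-\|\xi\|_\Gamma^2/2)$ and $\tilde g(\xi)=\int g\,e_\xi\,d\gamma$. The $e_\xi$'s are total in $L^2(\gamma)$. The conditional expectation of $e_\xi$ given the variables of $L$ is $e_{\Pi_L^\Gamma\xi}$. Hence $g$ is a function of $L$ if and only if $\tilde g=\tilde g\circ\Pi_L^\Gamma$. By the Cauchy–Schwarz inequality, $\tilde g$ is $\|.\|_\Gamma$-continuous, and $\tilde g_i\to\tilde g$ uniformly on $\|.\|_\Gamma$-bounded sets.

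Let $w_i=b-\Pi_{L_i}^\Gamma b$, so that $\|w_i\|_\Gamma\le\|b\|_\Gamma$. If the conclusion fails, then along a subsequence $\Pi_E^\Gamma w_i\to w\in E$, with

$$(w,b)_\Gamma=\lim\|w_i\|_\Gamma^2>0.$$

For all $\xi$ and $t$, we have $\tilde g_i(\xi+tw_i)=\tilde g_i(\xi)$ and $\tilde g(\xi+tw_i)=\tilde g(\xi+t\Pi_E^\Gamma w_i)$. In the limit, $\tilde g(\xi+tw)=\tilde g(\xi)$. So $g$ is a function of the $\Gamma$-orthogonal complement of $w$ in $E$, a contradiction. □

Let $m(x)=\mathbb E(\varphi(Y)\mid X=x)$. This map determines the conditional law of $Y$. Under (A-1), it is therefore a function of $E$ and of no proper subspace. Lemma 5.1 with $g_i=g=m$ shows that $E$ is unique.

Enumerate the maps $g=G_l\circ B$, where $l\ge1$ and $B$ runs through a countable dense set of $\Gamma$-orthonormal frames. They approximate $m$ in $L^2(\gamma)$. For uniformly bounded maps, convergence in $L^2(\gamma)$ is equivalent to convergence in $L^2(\rho\gamma)$, because the two measures are equivalent.

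Let $\hat g_n$ minimize $n^{-1}\sum_i|\varphi(Y_i)-g(X_i)|^2$ among the first $n$ maps. By Hoeffding's inequality and the Borel–Cantelli lemma, the largest deviation of these $n$ averages from their means tends to $0$ almost surely. Hence $\hat g_n\to m$ in $L^2(\rho\gamma)$, and so in $L^2(\gamma)$. By Lemma 5.1, the span of the frame of $\hat g_n$ converges to $E$ for $d_\Gamma$. □

### 5.2. Proof of Theorem 2.2 and Corollary 2.3.

Let $\nu_v$ be the law $N(v,1)$ in case (2.1), and the Bernoulli law with mean $v$ in case (2.2). We first record four facts.

**(a)** *The minimal links form an open set for $|.|_0$.* Suppose that non-minimal links $F_i$ converge to a minimal link $F$. Take a $\Gamma$-orthonormal frame $B$ and apply Lemma 5.1 to $g_i=\arctan F_i(Bx)$. The projections of $B$ on spaces of dimension less than $K$ would then converge to $B$, which is impossible.

**(b)** *The law $P(B,\rho,F)$ is continuous in total variation, for $\|.\|_\Gamma$, $\|.\|_1$ and $|.|_0$.* Let $B_i\to B$ and $F_i\to F$. Under $\gamma$, the law of $B_ix$ converges in total variation to that of $Bx$, which is equivalent to $\gamma_K$. Approximating $F$ by a continuous function gives $F_i(B_ix)\to F(Bx)$ in $\gamma$-measure. Finally, $v\mapsto\nu_v$ is Lipschitz in total variation.

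**(c)** *Correction of the moments.* Let $L$ have dimension $D$. Let $z\in\mathbb R^D$ be the vector of the variables $(b,x)$, for $b$ in a $\Gamma$-orthonormal basis of $L$. For a bounded function $\rho$ of $z$, put

$$e(\rho)=\max_q\Big|\int(\rho-1)\,q(z)\,d\gamma\Big|,$$

where $q$ runs through the monomials of degree $0$, $1$ or $2$. Under $\gamma$, the scores $\Gamma$-orthogonal to $L$ are independent of $z$. Thus a nonnegative $\rho$ with $e(\rho)=0$ is a density with mean $0$ and covariance $\Gamma$.

The Gram matrix of these monomials on $\{|z|\le1\}$ is invertible. By adding to $\rho$ a suitable polynomial multiplied by $1_{|z|\le1}$, we obtain a function $\rho^\sharp$ such that

$$e(\rho^\sharp)=0,\qquad\sup|\rho^\sharp-\rho|\le C_D\,e(\rho),\tag{5.1}$$

where $C_D$ depends only on $D$.

**(d)** *Approximation of the density.* Let $\rho$ satisfy (A-1) and (A-2), and let $\rho_k$ be its conditional expectation under $\gamma$ given the variables of $H_k$. Then $(1-u)\rho_k+u\to\rho$ in $L^1(\gamma)$ as $k\to\infty$ and $u\downarrow0$. Each of these densities satisfies (A-2) and takes its values in $[t,1+\delta-t]$ for some $t>0$. Under (A-3), the interval can be taken to be $[1-\delta+t,1+\delta-t]$.

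The next lemma shows that, for a given sample size, a mixture over a hidden label can be imitated by a model with frame $B$.

**Lemma 5.2.** *Let $a\in\{0,1-\delta\}$, let $B$ be a frame in a finite dimensional space $L$, and let $\pi$ be a probability on $\mathbb R$. For $s$ in the support of $\pi$, let $\rho_s$ be a function of $z$ with values in $[a,1+\delta]$ and let $F_s$ be a link, both jointly Borel. Suppose that $e(\int\rho_s\,\pi(ds))=0$, and put*

$$Q(dx,dy)=\gamma(dx)\int\rho_s(x)\,\nu_{F_s(Bx)}(dy)\,\pi(ds).$$

*Let $(\rho,F)\in\Theta$, $n\ge1$, $\eta>0$, and let $T$ be an event on $n$ observations. Then there are a density $\rho'\ge a$ satisfying (A-1) and (A-2), and a link $F'(u)=F_{h(u)}(u)$ with $h$ Borel, such that*

$$P(B,\rho',F')^n(T)\ge Q^n(T)-\eta,$$

$$\|\rho'-\rho\|_1\le\int\|\rho_s-\rho\|_1\,\pi(ds)+\eta,\qquad |F'-F|_0\le\int|F_s-F|_0\,\pi(ds)+\eta.$$

*Proof.* Partition $\mathbb R^K$ into equal cubes. Let $\omega$ be the largest mass of a cube, under $\gamma_K$ or under the law of $Bx$ for $x\sim\gamma$. It tends to $0$ with the side of the cubes. Let $h$ be constant on each cube, with independent values of law $\pi$. Write $\rho_h(x)=\rho_{h(Bx)}(x)$ and $F_h(u)=F_{h(u)}(u)$.

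Suppose that $|\psi(s,x)|\le\psi^*(x)$ with $\psi^*\in L^2(\gamma)$. Then $\int\psi(h(Bx),x)\,d\gamma$ has mean $\iint\psi\,d\pi\,d\gamma$. By independence, its variance is at most

$$\sum_{\text{cubes }A}\Big(\int_{Bx\in A}\psi^*\,d\gamma\Big)^2\le\omega\int\psi^{*2}\,d\gamma.$$

The same bound holds for integrals against $\gamma_K$. Therefore, as $\omega\to0$, we have $e(\rho_h)\to0$ in probability. Likewise, $\|\rho_h-\rho\|_1$ and $|F_h-F|_0$ converge in probability to the two integrals in the statement.

Next consider

$$I(h)=\int_T\prod_{i=1}^n\rho_h(x_i)\,\nu_{F_h(Bx_i)}(dy_i)\,\gamma(dx_i)\in[0,2^n].$$

When the $Bx_i$'s lie in distinct cubes, the $n$ factors are independent, and each has mean $Q(dx_i,dy_i)$. The other configurations have $\gamma^n$-measure at most $n^2\omega$. Hence $|\mathbb EI(h)-Q^n(T)|\le2^nn^2\omega$.

Choose $u\in(0,1)$ with $n2^nu\le\eta/2$. With probability tending to one, $C_De(\rho_h)\le u\delta/2$ and the two distances exceed their limits by at most $\eta/2$. Since $I$ is bounded, for small $\omega$ some $h$ with these properties also satisfies $I(h)\ge Q^n(T)-\eta/2$.

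Take $F'=F_h$ and $\rho'=((1-u)\rho_h+u)^\sharp$. By (5.1),

$$a+u\delta/2\le\rho'\le1+\delta,\qquad|\rho'-\rho_h|\le2u.$$

Replacing $\rho_h$ by $\rho'$ changes $I(h)$ by at most $n2^nu$, and the lemma follows. □

*Proof of Theorem 2.2.* The densities satisfying (A-2) form a closed subset of $L^1(\gamma)$. The map $\rho\mapsto\gamma(\rho=0)=\inf_{t>0}\int e^{-t\rho}\,d\gamma$ is upper semicontinuous on it. Together with (a), this shows that $\Theta$ is a countable intersection of open sets in a complete metric space. Hence $\mathcal U$ is a Baire space.

Let $O_N$ be the set of $(\rho,F)\in\mathcal U$ such that, for some $n\ge N$,

$$P(B,\rho,F)^n\big(d(\hat E_n,E)>c-1/N\big)>1-1/N.$$

It is open by (b), and the conclusion holds on $\bigcap_NO_N$. It remains to show that $O_N$ is dense.

By (a) and (d), it suffices to approximate a pair $(\rho,F)\in\mathcal U$ of the following kind. The density is a function of some $H_k$, with $t\le\rho\le1+\delta-t$. The link is a step function, locally constant almost everywhere, with distinct values $v_1,\dots,v_M$. Take $0<\eta\le\min(t/3,1/(2N))$. By (a), if $\eta$ is small, every pair within $9\eta$ of $(\rho,F)$ whose density satisfies (A-1) and (A-2) belongs to $\mathcal U$.

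We first build a model with frame $B_j$. Let

$$W_j=\{x:F(B_jx)\ne F(Bx)\}.$$

Since $B_jx\to Bx$ in $\gamma$-measure, $\gamma(W_j)\to0$. Let $\tilde\rho_j$ be equal to $\eta/(2M)$ on $W_j$ and to $\rho$ elsewhere. It is a function of $L=H_k+E+E_j$, whose dimension is at most $k+2K$. By the Cauchy–Schwarz inequality, $e(\tilde\rho_j)\to0$. Using (5.1), fix $j$ so large that, with $W=W_j$ and $\bar\rho=\tilde\rho_j^\sharp$,

$$\gamma(W)\le\eta,\qquad|\bar\rho-\tilde\rho_j|\le\frac\eta{4M},\qquad d(E_j,E)>c-\frac1{2N}.$$

Then $\bar\rho$ satisfies (A-1) and (A-2), and $\|\bar\rho-\rho\|_1\le3\eta$. So $(\bar\rho,F)\in\mathcal U$, and $\hat E_n$ is consistent under $Q=P(B_j,\bar\rho,F)$. We can thus choose $n\ge N$ such that the event $T=\{d(\hat E_n,E)>c-1/N\}$ has $Q^n(T)>1-1/(2N)$.

We now write $Q$ as a mixture with frame $B$. Give the label $0$ probability $1-\eta$, and each label $s=1,\dots,M$ probability $\eta/M$. Put

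$$F_0=F,\qquad\rho_0=\frac{\bar\rho\,1_{W^c}}{1-\eta},$$

$$F_s\equiv v_s,\qquad\rho_s=\frac M\eta\,\bar\rho\,1_W\,1_{F(B_jx)=v_s}\qquad(1\le s\le M).$$

We have $0\le\rho_s\le1$ for $s\ge1$, and $0\le\rho_0\le(1+\delta-t+\eta)/(1-\eta)\le1+\delta$. Checking separately on $W$ and on $W^c$ gives

$$\int\rho_s(x)\,\nu_{F_s(Bx)}\,\pi(ds)=\bar\rho(x)\,\nu_{F(B_jx)}.$$

So the mixture of Lemma 5.2 is exactly $Q$. Moreover,

$$\int\|\rho_s-\rho\|_1\,\pi(ds)\le\|\bar\rho1_{W^c}-(1-\eta)\rho\|_1+2\eta\le6\eta,\qquad\int|F_s-F|_0\,\pi(ds)\le\eta.$$

Lemma 5.2 with $a=0$ gives a pair $(\rho',F')$ within $9\eta$ of $(\rho,F)$, such that $P(B,\rho',F')^n(T)>1-1/N$. This pair belongs to $O_N$. □

*Proof of Corollary 2.3.* (i) Suppose that the topologies differ on $\mathcal B$. There are then $E,E_j\in\mathcal B$ with $d_\Gamma(E_j,E)\to0$ and $d(E_j,E)\to c>0$. Let $B$ be a basis of $E$. For large $j$, $B_j=\Pi_{E_j}^\Gamma B$ is a basis of $E_j$, and Theorem 2.2 applies with $\mathcal U=\Theta$.

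Conversely, suppose that the topologies agree. Take a $d_\Gamma$-dense sequence in $\mathcal B$. Among its first $n$ terms, select the one that is $d_\Gamma$-closest to the estimator of Proposition 2.1. It converges almost surely to $E$ for $d_\Gamma$, hence for $d$.

(ii) This follows from Theorem 2.2 and the example given after it.

(iii) Suppose that such an estimator exists, and choose $k_n\to\infty$ with $r_n/\sqrt{\alpha_{k_n}}\to0$. For $b\in E$, let $\hat b=\Pi^\Gamma_{\hat E_n}b$. Then

$$\|\Pi_{k_n}\hat b-b\|\le\alpha_{k_n}^{-1/2}\|\hat b-b\|_\Gamma+\|\Pi_{k_n}b-b\|\longrightarrow_p0.$$

So $\Pi_{k_n}\hat E_n$ has dimension $K$ with probability tending to one, and it is consistent. This contradicts (ii). □

### 5.3. Proof of Theorem 3.1.

For a $\Gamma$-orthonormal basis $B^0=(b_1^0,\dots,b_K^0)$ of $E$, write $m=G^0\circ B^0$. For a $\Gamma$-unit vector $\theta$, put $a(\theta)=((\theta,b_l^0)_\Gamma)_{l\le K}$. Let $\gamma_{\theta,r}$ be $\gamma$ conditioned on $\{(\theta,x)\ge r\}$. The norm of $L^2(\gamma_K)$ is written $\|.\|_2$.

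**Lemma 5.3.** *Let $B_n$ be $\Gamma$-orthonormal frames converging to $B^0$ for $\|.\|_\Gamma$. Let $\theta_n$ be $\Gamma$-unit vectors that are $\Gamma$-orthogonal to $B_n$, and let $r_n\ge0$. Suppose that $r_na(\theta_n)\to w$. Then $B_nx$ has law $\gamma_K$ under $\gamma_{\theta_n,r_n}$, and*

$$\int|m(x)-G^0(B_nx+w)|^2\,d\gamma_{\theta_n,r_n}\longrightarrow0.$$

*Proof.* Put $a_n=a(\theta_n)$, $\zeta_n=(\theta_n,x)$ and $U_n=B^0x-a_n\zeta_n$. Since $B_n\to B^0$, we have $a_n\to0$. Under $\gamma$, the pair $(U_n,B_nx)$ is independent of $\zeta_n$, so the conditioning does not change its law. In particular $B_nx\sim\gamma_K$, and $U_n-B_nx\to0$ in probability.

The conditional mean of $\zeta_n-r_n\ge0$ is at most $1$. Hence $a_n\zeta_n\to w$, and $B^0x-B_nx\to w$, in conditional probability. This proves the result when $G^0$ is Lipschitz.

The conditional law of $B^0x$ is a mixture of the laws $N(a_n\zeta_n,I-a_na_n^\top)$. It thus converges in total variation to $N(w,I)$, which is the law of $B_nx+w$. The general case follows by approximating $G^0$ in $L^2(N(w,I))$ by bounded Lipschitz maps. □

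*Step 1: the population criterion.* Let $L$ and $\Delta$ be obtained from $L_n$ and $\Delta_n$ by replacing each average by its mean. With $L^*=\mathbb E|\varphi(Y)-m(X)|^2$,

$$L(B,G)=L^*+\int\rho\,|m-G\circ B|^2\,d\gamma,$$

$$\Delta(B,G)=\max_{\theta,r,G'}\Big|\int\rho\,\langle m-G\circ B,(G'-G)\circ B\rangle\,d\gamma_{\theta,r}\Big|.$$

We have $k_n\le\mathrm{tr}(\Gamma)/\tau_n=O(\log n)$. By the volume bound for separated sets, the criterion involves $\exp(O(\log^2n))$ averages in all. Their terms are bounded by $4/p(R_n)\le n^{1/4}$ for large $n$. By Hoeffding's inequality, each deviates from its mean by more than $\eta$ with probability at most $2\exp(-\eta^2\sqrt n/2)$. Hence, almost surely,

$$\max_{B,G}\big(|L_n-L|+|\Delta_n-\Delta|\big)\longrightarrow0.\tag{5.2}$$

From now on we fix an outcome for which (5.2) holds.

*Step 2: the minimum is small.* For large $n$, the space $E_n=\Pi_{k_n}E$ has dimension $K$. Orthonormalize $\Pi_{k_n}B^0$ for $(.,.)_\Gamma$, and let $B_n\in\mathcal N_n$ be within $1/n$ of the result. Then $B_n\to B^0$ for $\|.\|_\Gamma$.

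For $\theta\in H_{k_n}$ and $b\in H$, we have $(\theta,b)_\Gamma=(\theta,\Pi_{k_n}b)_\Gamma$. So $|a(\theta)|=O(1/n)$ uniformly over $\theta\in\mathcal N_n(B_n)$. Fix $i$, and apply Lemma 5.3 with $w=0$ to the pairs $(\theta,r)$ attaining $\Delta(B_n,G_i)$. This gives

$$\limsup\Delta(B_n,G_i)\le2C\|G^0-G_i\|_2.$$

Also $\limsup L(B_n,G_i)\le L^*+C\|G^0-G_i\|_2^2$. As $i$ is arbitrary, (5.2) yields

$$\hat G_n\circ\hat B_n\to m\ \text{ in }L^2(\gamma),\qquad\Delta(\hat B_n,\hat G_n)\to0.\tag{5.3}$$

By Lemma 5.1, $d_\Gamma(\hat E_n,E)\to0$.

*Step 3: the error on the indices.* We show that

$$R_n\,d_\Gamma(E_n,\hat E_n)\longrightarrow0.\tag{5.4}$$

Suppose that this quantity exceeds $2\eta>0$ along a subsequence. Along a further subsequence, $\hat B_n$ converges for $\|.\|_\Gamma$ to a $\Gamma$-orthonormal basis of $E$, which we now take as $B^0$. Approximating $G^0$ by Lipschitz maps shows that $G^0\circ\hat B_n\to m$ in $L^2(\gamma)$. So (5.3) gives $\|\hat G_n-G^0\|_2\to0$.

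Take $b\in E$ such that $\Pi_{k_n}b$ is a $\Gamma$-unit vector at distance $d_\Gamma(E_n,\hat E_n)$ from $\hat E_n$. Then $\|b\|_\Gamma\to1$. Let $\theta$ be the normalized component of $\Pi_{k_n}b$ that is $\Gamma$-orthogonal to $\hat E_n$. It satisfies $(\theta,b)_\Gamma\ge2\eta/R_n$. A nearest point $\theta_n\in\mathcal N_n(\hat B_n)$ therefore satisfies $|a(\theta_n)|\ge\eta/R_n$ for large $n$. We also have $a(\theta_n)\to0$, and we may assume that $a(\theta_n)/|a(\theta_n)|\to v$.

There is $t\in(0,\eta]$ such that

$$\sigma:=\|G^0(.+tv)-G^0\|_2>0.$$

Otherwise $G^0$ would be invariant under all translations along $v$, and $m$ would be a function of a proper subspace of $E$. Let $r_n=\lfloor t/|a(\theta_n)|\rfloor$. Then $r_n\le R_n$ and $r_na(\theta_n)\to tv$.

For $0<\kappa<\sigma$, choose $G'$ among the $G_i$'s with $\|G'-G^0(.+tv)\|_2\le\kappa$. Write

$$m-\hat G_n\circ\hat B_n=(G'-\hat G_n)\circ\hat B_n+(m-G'\circ\hat B_n).$$

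For large $n$, the two bounds on $\rho$ give

$$\Delta(\hat B_n,\hat G_n)\ge C^{-1}\|G'-\hat G_n\|_2^2-2C\int|m-G'\circ\hat B_n|\,d\gamma_{\theta_n,r_n}.$$

By Lemma 5.3, the lower limit of the right side is at least $C^{-1}(\sigma-\kappa)^2-2C\kappa$. This is positive for small $\kappa$, which contradicts (5.3) and proves (5.4).

*Step 4: the rates.* Let $b=\Gamma^\mu\xi\in E$, and let $\hat b$ be the $\Gamma$-orthogonal projection of $\Pi_{k_n}b$ on $\hat E_n$. Recall that $\tau_n^{\mu+1/2}=(\log n)^{-1/2}$. By (5.4), and since both vectors lie in $H_{k_n}$,

$$\|\hat b-\Pi_{k_n}b\|_\Gamma=o(\tau_n^{\mu+1/2}),\qquad\|\hat b-\Pi_{k_n}b\|\le\tau_n^{-1/2}\|\hat b-\Pi_{k_n}b\|_\Gamma=o(\tau_n^\mu).$$

Since $\alpha_j<\tau_n$ for $j>k_n$, we also have

$$\|b-\Pi_{k_n}b\|\le\tau_n^\mu\|\xi-\Pi_{k_n}\xi\|=o(\tau_n^\mu),\qquad\|b-\Pi_{k_n}b\|_\Gamma=o(\tau_n^{\mu+1/2}).$$

Applying these bounds to a basis of $E$ proves the theorem. □

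### 5.4. Proof of Theorem 3.2.

Let $\Theta^*$ be the set of triples $(B,\rho,F)$, where:

- $B$ is a frame in $\Gamma^\mu(H)$, with the norm $\sum_l\|\Gamma^{-\mu}b_l\|$;
- $\rho$ satisfies (A-1) to (A-3), with the distance of $L^1(\gamma)$;
- $F$ is a minimal link. In case (2.1) we use $|.|_0$. In case (2.2) we take $F$ uniformly continuous and use the uniform norm.

By (a), $\Theta^*$ is a nonempty open subset of a complete metric space. Put $r_n=\epsilon_n(\log n)^{-\mu/(2\mu+1)}$, $r_n'=\epsilon_n(\log n)^{-1/2}$, and

$$T_n(E)=\{d(\hat E_n,E)>r_n,\ d_\Gamma(\hat E_n,E)>r_n'\}.$$

Let $O_N$ be the set of triples such that $P(B,\rho,F)^n(T_n(\mathrm{span}\,B))>1-1/N$ for some $n\ge N$. This inequality survives a small increase of $r_n$ and $r_n'$. So $O_N$ is open, by (b) and the continuity of the span. By Baire's theorem, it suffices to show that $O_N$ is dense.

By (a) and (d), we need only approximate a triple in which $F$ is Lipschitz and $\rho$ is a function of some $H_k$, with $|\rho-1|\le\delta-t$. In case (2.2), we may also assume $t\le F\le1-t$. Fix a small $\kappa\in(0,t)$.

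*Separated frames.* Let $j$ tend to infinity, and put

$$n=\big\lceil\exp(\alpha_j^{-(2\mu+1)})\big\rceil,\qquad c_0=\frac1{2\max(\|b_1\|,\|b_1\|_\Gamma)},\qquad\lambda_j=\frac{3\epsilon_n\alpha_j^\mu}{c_0}.$$

For $i=1,\dots,8N$, let $B^i$ be obtained from $B$ by replacing $b_1$ with $b_1+i\lambda_jV_j$, and let $E^i$ be its span. Since $\epsilon_n\to0$, each $B^i$ tends to $B$ in the norm of $\Theta^*$.

For either norm, the distance from $b_1+i\lambda_jV_j$ to $E^{i'}$ is $|i-i'|\lambda_j$ times the distance from $V_j$ to $E^{i'}$. Now $E^{i'}$ converges to the span of $B$, and $(V_j,b)\to0$ for all $b\in H$. So the latter distance is $1+o(1)$ for $\|.\|$, and $(1+o(1))\sqrt{\alpha_j}$ for $\|.\|_\Gamma$. For large $j$ and $i\ne i'$, we get

$$d(E^i,E^{i'})\ge c_0\lambda_j\ge3r_n,\qquad d_\Gamma(E^i,E^{i'})\ge c_0\lambda_j\sqrt{\alpha_j}\ge3r_n'.\tag{5.5}$$

*A common mixture.* Let $\Omega=\{x:|(V_j,x)|\le2\sqrt{\alpha_j\log n}\}$, so that $\gamma(\Omega^c)\le2n^{-2}$. Define

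$$D_i(x)=\kappa^{-1}\big(F(Bx)-F(B^ix)\big)1_\Omega(x).$$

As $F$ is Lipschitz, $\sup|D_i|=O(\lambda_j\sqrt{\alpha_j\log n})=O(\epsilon_n)$.

In case (2.1), let $\pi$ have density $\frac12e^{-|s|}$, and put $w(s,D)=e^{|s|-|s-D|}$. In case (2.2), let $\pi$ be uniform on $\{-1,1\}$, and put $w(s,D)=1+sD$. In both cases $\int w(s,D)\,\pi(ds)=1$, and $w\to1$ uniformly on the support of $\pi$ as $D\to0$. Furthermore,

$$\int w(s,D)\,\nu_{v+\kappa s}\,\pi(ds)=\int\nu_{v+\kappa D+\kappa s}\,\pi(ds).\tag{5.6}$$

In case (2.1), this is a change of variable. In case (2.2), for $v$ and $v+\kappa D$ in $[t,1-t]$, both sides are the Bernoulli law with mean $v+\kappa D$.

Let $Q_i$ be the mixture of Lemma 5.2 with frame $B^i$ and

$$F_s=F+\kappa s,\qquad\rho_s=\rho\,w(s,D_i).$$

The $\rho_s$'s are functions of the space spanned by $H_k$, $B$ and $V_j$. Their average is $\rho$, and for large $j$ their values lie in $[1-\delta,1+\delta]$.

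Let $Q_0$ be the law under which $X$ has density $\rho$, and $Y$ has conditional law $\int\nu_{F(BX)+\kappa s}\,\pi(ds)$. The laws $Q_i$ and $Q_0$ have the same marginal for $X$. By (5.6) with $v=F(B^ix)$, their conditional laws agree on $\Omega$. Hence $|Q_i^n(T)-Q_0^n(T)|\le4/n$ for every event $T$.

*Conclusion.* By (5.5), a given sample lies outside at most two of the $8N$ events $T_n(E^i)$. So $Q_0^n(T_n(E^i))\ge1-1/(4N)$ for some $i$. Take $j$ so large that $n\ge16N$. Apply Lemma 5.2 to $Q_i$, with $a=1-\delta$ and $\eta=\min(\kappa,1/(4N))$. We obtain $\rho'$ and $F'=F+\kappa h$ such that

$$P(B^i,\rho',F')^n(T_n(E^i))\ge1-\frac3{4N},\qquad\|\rho'-\rho\|_1\le\kappa+o(1),\qquad|F'-F|_0\le2\kappa.$$

In case (2.2), we have $|h|=1$, and we replace $h$ by its convolution with a narrow Gaussian kernel. The link is then Lipschitz, takes its values in $[0,1]$, and is uniformly within $\kappa$ of $F$. By (b), the probability above stays larger than $1-1/N$.

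In both cases, (a) shows that $F'$ is minimal when $\kappa$ is small. So $(B^i,\rho',F')$ belongs to $O_N$. Taking $\kappa$ small and then $j$ large brings it arbitrarily close to $(B,\rho,F)$. □
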